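# Approximating the Entanglement of a Large Density Matrix of Bounded Width or Bounded Conditional Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a density matrix on $\mathbb C^d\otimes\mathbb C^d$ and a fixed accuracy, we solve two entanglement problems by a randomized algorithm with polynomially many arithmetic operations in $d$. The algorithm approximates the relative entropy of entanglement of every state of bounded width, a basis-independent class that contains the states of bounded rank and those with banded support. It also tests separability in the trace norm, and finds an approximate separable decomposition, for every state whose two conditional entropies are bounded. For photon pairs whose frequency mismatch has bounded mean square on the grid, we reduce the relative entropy of entanglement, at fixed accuracy and in linear time, to the entropy of one large matrix.

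## 1. Introduction

The entanglement of a pure state is the entropy of a reduced density matrix. Wihler, Bessire and Stefanov [1] computed it for a photon pair with about $10^8$ frequency bins. Laboratory states are mixed, however, and then a standard measure is the relative entropy of entanglement [2]. It is a minimum over all separable states, and [1] ends by noting that large systems lack an algorithm for it. Here we give one for a class of states that includes mixed versions of their photon pairs.

Closed formulae are known in special cases, notably for pure and maximally correlated states [3, 4]. The numerical methods of [5, 6] replace separability by positivity of the partial transpose, which in general gives only a lower bound. At inverse polynomial accuracy, both the separability problem and the relative entropy of entanglement are NP-hard [7, 8]. Even at constant accuracy, linear optimization over separable states takes superpolynomial time under the exponential time hypothesis [9], although special objectives are tractable [10, 11].

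Separability can be tested at constant distance in quasipolynomial time in the one-way LOCC norm [12], and in polynomial time in the Frobenius norm [13]. Neither norm controls the trace distance, for which the known general bound is subexponential [14]. The partial transpose decides separability when the rank of the state is at most the rank of a marginal [15]. We know of no earlier polynomial-time approximation scheme for the relative entropy of entanglement, even for general states of rank two.

### Entanglement formulae

Let $\rho$ be a state on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$, where $d_1,d_2\le d$ and $d\ge2$. Its marginals are $\rho_A,\rho_B$, and its entropy is $S(\rho)=-\operatorname{tr}\rho\log\rho$. Let $\mathcal S$ be the set of separable states. With $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$, the relative entropy of entanglement is

$$
E_R(\rho)=\min_{\sigma\in\mathcal S}D(\rho\|\sigma)=\Gamma(\rho)-S(\rho),\qquad \Gamma(\rho)=\min_{\sigma\in\mathcal S}\,(-\operatorname{tr}\rho\log\sigma).
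$$

We define the *width* of $\rho$ by

$$
w(\rho)=\inf_Y\ \operatorname{tr}(\rho Y^{-1})\,\max\{\operatorname{tr}Y(\rho_A\otimes I),\ \operatorname{tr}Y(I\otimes\rho_B)\},\tag{1}
$$

where $Y$ ranges over positive definite multiples of separable states. By a limit, a singular $Y$ whose range contains that of $\rho$ is admissible too.

The width is invariant under local unitaries and is at most $d$. It is at most the rank of $\rho$, and at most $2b+1$ if $\rho$ is supported on the span of the vectors $|i,j\rangle$ with $|i-j|\le b$; see Section 5. It measures how tightly the two parts are correlated. For maximally mixed marginals, Jensen's inequality shows that $\log w$ bounds the excess of $E_R$ over its lower bound $S(\rho_A)-S(\rho)$ from [16].

We call $(\widetilde E,\sigma)$ an *$\varepsilon$-solution* if $\sigma$ is an explicit mixture of product states and, for some $\sigma'\in\mathcal S$,

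$$
|\widetilde E-E_R(\rho)|\le\varepsilon,\qquad \|\sigma-\sigma'\|_1\le\varepsilon,\qquad D(\rho\|\sigma')\le E_R(\rho)+\varepsilon .
$$

### An approximation scheme

We prove three main results.

- If $w(\rho)\le W$, a randomized algorithm finds an $\varepsilon$-solution in $d^{(2W/\varepsilon)^{O(1/\varepsilon)}}$ operations (Theorem 4.4). It needs neither $Y$ nor a preferred basis.
- If $S(\rho)-S(\rho_A)\le h$ and $S(\rho)-S(\rho_B)\le h$, with $h\ge0$, the same algorithm tests separability at trace-norm distance $\varepsilon$ in $d^{\exp(O((h+1)/\varepsilon^2))}$ operations (Theorem 4.6). For fixed $\varepsilon$, this is polynomial when $h$ is bounded and $\exp(d^{o(1)})$ when $h=o(\log d)$.
- If $i-j$ has bounded mean square in a known product basis, then for fixed $\varepsilon$ a nearly closest separable state can be found deterministically in linear time. The value of $E_R$ then requires only the entropy $S(\rho)$ (Theorem 5.3).

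The first two results rest on the following observation. The gradient of a regularized relative entropy has bounded partial traces, once we discard local subspaces that carry little weight of $\rho$. Such a gradient can be maximized over product vectors by Gaussian sampling. Marginals with eigenvalues of many magnitudes are handled by showing that distant magnitudes decouple.

Section 2 treats the sampling step, and Section 3 the regularized problem. Section 4 contains the general algorithm and its analysis. Examples and the application to photon pairs follow in Section 5, and Section 6 concludes.

We count exact arithmetic operations. Elementary functions and Gaussian samples have unit cost, and spectral decompositions have cubic cost. Logarithms are natural, $0<\varepsilon\le1$, $0<\delta\le\frac12$, $W\ge1$, and $C,C_0,C_1$ are absolute constants. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For any matrix, $M_A=\operatorname{tr}_BM$ and $M_B=\operatorname{tr}_AM$. Every $\sigma\in\mathcal S$ satisfies

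$$
\sigma\preceq\sigma_A\otimes I,\qquad\sigma\preceq I\otimes\sigma_B,\tag{2}
$$

as one checks on pure product states.

We use that the logarithm is operator monotone and operator concave. Moreover, let $X\succ0$, let $P$ be a projection, and let $\mathcal P$ be a pinching with $n$ blocks. Then [17]

$$
\log(PXP)\succeq P(\log X)P,\quad (PXP)^{-1}\preceq PX^{-1}P,\quad \mathcal P(X)^{-1}\preceq\mathcal P(X^{-1}),\quad X\preceq n\mathcal P(X),\tag{3}
$$

where the first two inequalities hold on the range of $P$.

## 2. Monte-Carlo Search for Product Vectors

For $M\succeq0$, let $s(M)=\max_{\sigma\in\mathcal S}\operatorname{tr}M\sigma$. The following way of searching for a maximizer is adapted from the random contractions used in tensor decomposition [18, 19].

**Proposition 2.1.** *Let $0\ne M\succeq0$ with $\|M_A\|,\|M_B\|\le\kappa$. Draw a standard complex Gaussian vector $g$, and let $y$ be a unit product vector maximizing $|\langle y,M^{1/2}g\rangle|$. Then, with probability at least $\frac12(2d)^{-8\kappa/\delta^2}$,*

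$$
\langle y,My\rangle^{1/2}\ge s(M)^{1/2}-\delta .
$$

*Proof.* Let $|x|_*$ be the spectral norm of a vector $x$ regarded as a $d_1\times d_2$ matrix. It equals the largest overlap of $x$ with a unit product vector, so $y$ is obtained from a singular value decomposition.

Regard the columns of $M^{1/2}$ as matrices $B_n$. Then $\sum B_nB_n^*=M_A$ and $\sum B_n^*B_n=M_B^\top$. A Gaussian matrix series for which these two sums have norm at most $\kappa$ has expected norm at most $\sqrt{2\kappa\log(d_1+d_2)}$ [20, Theorem 4.1.1]. Hence

$$
\mathbb E\,|M^{1/2}g|_*\le R:=\sqrt{2\kappa\log(2d)}.
$$

Let the product vector $y_*$ attain $s(M)$, and put $z=M^{1/2}y_*/s(M)^{1/2}$. Write $g=tz+g'$ with $g'\perp z$. Then $t$ and $g'$ are independent, and $\mathbb E|M^{1/2}g'|_*\le R$ by Jensen's inequality. So with probability at least $\frac12e^{-4R^2/\delta^2}$ we have both $|M^{1/2}g'|_*\le2R$ and $|t|\ge2R/\delta$. In this event,

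$$
|t|\,\|M^{1/2}y\|+2R\ \ge\ |\langle y,M^{1/2}g\rangle|\ \ge\ |\langle y_*,M^{1/2}g\rangle|=|t|\,s(M)^{1/2}.
$$

Division by $|t|$ finishes the proof. ∎

## 3. Regularization and the Frank–Wolfe Algorithm

Put $\gamma=\max(\|\rho_A\|,\|\rho_B\|)\in[1/d,1]$. Fix $k\ge1$, and define

$$
\mu=\gamma/k,\qquad G(\sigma)=\operatorname{tr}\rho\log(I+\sigma/\mu).
$$

The function $G$ is concave on the positive semidefinite cone. By (2), $\operatorname{tr}\rho\sigma\le\gamma$ on $\mathcal S$, and so $0\le G\le\log(1+k)$ there.

With $R_t=(\sigma+(\mu+t)I)^{-1}$, the gradient of $G$ at $\sigma$ is

$$
M=\int_0^\infty R_t\,\rho\,R_t\,dt\succeq0,\qquad\text{and}\qquad \operatorname{tr}M\sigma+\mu\operatorname{tr}M=1.\tag{4}
$$

The second derivative in a Hermitian direction $H$ is

$$
-2\int_0^\infty\operatorname{tr}(\rho R_tHR_tHR_t)\,dt\ \ge\ -\|H\|^2/\mu^2.\tag{5}
$$

We maximize $G$ by the Frank–Wolfe method [21], applied to a truncated gradient.

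**Algorithm 3.1.** *Set $\kappa=8k\delta^{-2}\log^2(e+k)$. Start from the maximally mixed state $\sigma$, and repeat:*

1. *Compute $M$. Let $P_A,P_B$ be the spectral projections of $M_A,M_B$ for $[0,\kappa]$. Put $P=P_A\otimes P_B$ and $M'=PMP$. If $M'=0$, output $\sigma$.*
2. *Draw $N$ independent samples from Proposition 2.1 for $M'$, and keep the $y$ with the largest $\langle y,M'y\rangle$.*
3. *If $\langle y,M'y\rangle\le\operatorname{tr}M\sigma+\delta$, output $\sigma$. Otherwise replace $\sigma$ by $\sigma+\delta\mu^2(yy^*-\sigma)$.*

**Proposition 3.2.** *Let $\rho$ be any state and $0<f<1$. For a suitable $N$, Algorithm 3.1 uses $d^{O(k\log^2(e+k)/\delta^4)}\log(2/f)$ operations. With probability at least $1-f$, its output satisfies*

$$
G(\sigma)\ge\max_{\mathcal S}G-6\delta.
$$

*Proof.* Almost surely $y$ lies in the range of $P$, so $\langle y,My\rangle=\langle y,M'y\rangle$. By (5), each update increases $G$ by at least $\delta^2\mu^2/2$. There are therefore at most $n_0=1+2(dk/\delta)^2\log(1+k)$ rounds.

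Both partial traces of $M'$ have norm at most $\kappa$. Take $N=\lceil2(2d)^{8\kappa/\delta^2}\log(n_0/f)\rceil$, which gives the stated cost. With probability at least $1-f$, the conclusion of Proposition 2.1 holds in every round. Since $\operatorname{tr}M\sigma\le1$, at termination we then have

$$
s(M')\le\big(\sqrt{\operatorname{tr}M\sigma+\delta}+\delta\big)^2\le\operatorname{tr}M\sigma+5\delta.
$$

Let $\sigma_*$ maximize $G$ on $\mathcal S$. Concavity gives

$$
G(P\sigma_*P)\le G(\sigma)+\operatorname{tr}M'\sigma_*-\operatorname{tr}M\sigma\le G(\sigma)+5\delta .
$$

It remains to bound the effect of $P$. Put $K=\log(I+\sigma_*/\mu)\succeq0$ and $Q=I-P$. By (3),

$$
\log(I+P\sigma_*P/\mu)\succeq PKP\succeq K-QK-KQ.
$$

Consequently,

$$
G(P\sigma_*P)\ge G(\sigma_*)-2(\operatorname{tr}\rho Q)^{1/2}(\operatorname{tr}\rho K^2)^{1/2}.
$$

By (4), each of $I-P_A$ and $I-P_B$ has rank at most $1/(\mu\kappa)$. Thus $\operatorname{tr}\rho Q\le2\gamma/(\mu\kappa)=2k/\kappa$. The function $\log^2(e+x)$ is concave for $x\ge0$, so $\operatorname{tr}\rho K^2\le\log^2(e+k)$. The choice of $\kappa$ makes the loss at most $\delta$. ∎

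This already determines $E_R$ when the marginals are nearly flat. Define

$$
w_\infty(\rho)=\gamma\inf_{0\prec\sigma\in\mathcal S}\operatorname{tr}\rho\sigma^{-1}.
$$

Then $w\le w_\infty$, with equality for maximally mixed marginals.

**Corollary 3.3.** *If $w_\infty(\rho)\le W$, an $\varepsilon$-solution can be found with probability at least $2/3$ in $d^{O(W\log^2(2W/\varepsilon)/\varepsilon^6)}$ operations.*

*Proof.* Run Algorithm 3.1 with $\delta=\varepsilon/9$ and $k=2W/\delta^2$. By Proposition 3.2,

$$
\widetilde\Gamma:=-\operatorname{tr}\rho\log(\sigma+\mu I)\le\Gamma(\rho)+6\delta.
$$

Choose $\sigma_0\in\mathcal S$ with $\gamma\operatorname{tr}\rho\sigma_0^{-1}\le2W$, and let $\sigma'=(1-\delta)\sigma+\delta\sigma_0$. Then

$$
\Gamma(\rho)\le-\operatorname{tr}\rho\log\sigma'\le-\operatorname{tr}\rho\log(\sigma'+\mu I)+\mu\operatorname{tr}\rho\,\sigma'^{-1}\le\widetilde\Gamma+2\delta+\delta .
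$$

Return $\widetilde E=\widetilde\Gamma-S(\rho)$ and $\sigma$. ∎

The separability test needs a regularized form of Pinsker's inequality.

**Lemma 3.4.** *Let $\sigma$ be a state with $G(\sigma)\ge G(\rho)-6\delta$, and put $\zeta=\mu\operatorname{tr}\log(I+\rho/\mu)$. Then*

$$
\|\rho-\sigma\|_1\le4\sqrt{6\delta+\zeta}+4\zeta .
$$

*Proof.* Since $\log(I+\sigma/\mu)\succeq0$,

$$
D(\rho+\mu I\,\|\,\sigma+\mu I)\le G(\rho)-G(\sigma)+\zeta\le6\delta+\zeta.
$$

Let $Q$ be the spectral projection of $\rho-\sigma$ for $(\mu,\infty)$, so that $\mu\operatorname{tr}Q\le1$. Put $a=\operatorname{tr}Q(\rho+\mu I)$ and $b=\operatorname{tr}Q(\sigma+\mu I)$. Then $b\le a\le2$. The two arguments of $D$ have equal trace, so monotonicity under the measurement $\{Q,I-Q\}$ gives

$$
6\delta+\zeta\ge a\log(a/b)-a+b\ge(a-b)^2/4 .
$$

By Weyl's monotonicity theorem, the eigenvalues of $\rho-\sigma$ in $(0,\mu]$ sum to at most $\sum_n\min(\mu,\lambda_n(\rho))\le2\zeta$. Hence $\frac12\|\rho-\sigma\|_1\le a-b+2\zeta$. ∎

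## 4. Computing the Entanglement

We now allow arbitrary marginals. By (3), restricting to their supports preserves $\Gamma$ and does not increase $w$. We therefore assume that $\rho_A$ and $\rho_B$ are invertible.

Let $\Pi_i^A$ and $\Pi_i^B$ be their spectral projections for $(e^{i-1},e^i]$. For $\alpha=(i,j)\in\mathbb Z^2$, put

$$
\Pi_\alpha=\Pi_i^A\otimes\Pi_j^B,\qquad Z=\rho^{1/2},\qquad Z_\alpha=\Pi_\alpha Z,\qquad\rho_\alpha=Z_\alpha Z_\alpha^*.
$$

A discrete set of *cuts* $\Xi\subset\mathbb R\setminus\mathbb Z$ divides $\mathbb Z$ into intervals. A *block* $\beta$ is a product of two such intervals, and $\Pi_\beta=\sum_{\alpha\in\beta}\Pi_\alpha$. The pinching $\mathcal P_\Xi(X)=\sum_\beta\Pi_\beta X\Pi_\beta$ preserves $\mathcal S$. We write

$$
p_\beta=\operatorname{tr}\rho\,\Pi_\beta,\qquad\widehat\rho_\beta=\Pi_\beta\rho\,\Pi_\beta/p_\beta,
$$

and regard $\widehat\rho_\beta$ as a bipartite state on the range of $\Pi_\beta$. Terms with $p_\beta=0$ are omitted.

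**Algorithm 4.1.** *The parameters are $\delta$, $k$ and an integer $\ell$. For each $q=0,\dots,\ell-1$:*

1. *Form the blocks of $\Xi_q=q+\frac12+\ell\mathbb Z$.*
2. *Run Algorithm 3.1 on every $\widehat\rho_\beta$, with $f=1/(3\ell d^2)$. Let $\sigma_\beta$ be its output and $\mu_\beta$ its value of $\mu$. Put $x_\beta=p_\beta\mu_\beta$.*
3. *Output*
$$
\sigma^{(q)}=\bigoplus_\beta p_\beta\sigma_\beta,\qquad\Gamma_q=-\sum_\beta p_\beta\operatorname{tr}\widehat\rho_\beta\log(p_\beta\sigma_\beta+x_\beta I).
$$

Trying all offsets $q$ is the shifting technique of [22]. With probability at least $2/3$, all calls satisfy Proposition 3.2, and we assume this below. The marginals of $\Pi_\beta\rho\Pi_\beta$ are dominated by the corresponding compressions of $\rho_A$ and $\rho_B$. Hence

$$
x_\beta\le k^{-1}\max_{(i,j)\in\beta}e^{\max(i,j)}.\tag{6}
$$

The first lemma shows that, as seen from $\rho$, the eigenvalues of a suitable separable state have the same magnitude as those of both marginals. For $\sigma\succ0$ with spectral decomposition $\sigma=\sum_ue^uF_u$, put

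$$
\nu(\alpha,u)=\|F_uZ_\alpha\|_F^2,\qquad r(\alpha,u)=\max(|i-u|,|j-u|).
$$

**Lemma 4.2.** *Let $w(\rho)\le W$. There is a positive definite $\sigma_0\in\mathcal S$ with the following property. If $\sigma\in\mathcal S$ and $\sigma\succeq\delta\,\mathcal P_\Xi(\sigma_0)$ for some, possibly empty, set of cuts, then*

$$
\sum_{\alpha,u}e^{r(\alpha,u)/2}\,\nu(\alpha,u)\le V:=C_0W/\delta .
$$

*Proof.* Put $\omega_\alpha=e^{\max(i,j)-|i-j|/4}$. The number $r$ is the larger of $u-\min(i,j)$ and $\max(i,j)-u$, and it is at least $|i-j|/2$. Therefore

$$
e^{r/2}\le(e^{-i}+e^{-j})e^u+\omega_\alpha e^{-u}.\tag{7}
$$

By (2),

$$
\sum_\alpha e^{-i}\operatorname{tr}\rho_\alpha\sigma\le\sum_ie^{-i}\operatorname{tr}(\Pi_i^A\rho_A\Pi_i^A\sigma_A)\le1,
$$

and likewise for $j$. So the first term of (7) contributes at most $2$.

For the second term, choose $Y$ in (1) with $\operatorname{tr}\rho Y^{-1}=1$ and with both other traces at most $2W$. Write $Y=\sum_ny_ny_n^*$ with product vectors $y_n=a_n\otimes b_n$, and put $z_n=ZY^{-1}y_n$. Then

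$$
Z=\sum_ny_nz_n^*,\qquad\sum_n\|z_n\|^2=1.
$$

The vectors $y_{n\alpha}=\Pi_\alpha y_n$ are again product vectors. Omitting terms in which $y_{n\alpha}$ or $z_n$ vanishes, define

$$
c_{n\alpha}=\omega_\alpha^{1/2}\frac{\|z_n\|}{\|y_{n\alpha}\|},\qquad T=\sum_{n,\alpha}c_{n\alpha}y_{n\alpha}y_{n\alpha}^*,\qquad\Lambda=\operatorname{tr}T,\qquad\sigma_0=\frac{T}{2\Lambda}+\frac{I}{2d_1d_2}.
$$

For fixed $\alpha$, the matrix with columns $(2\Lambda\sigma_0)^{-1/2}c_{n\alpha}^{1/2}y_{n\alpha}$ is a contraction. Since $Z_\alpha=\sum_ny_{n\alpha}z_n^*$, this gives $\operatorname{tr}\rho_\alpha\sigma_0^{-1}\le2\Lambda\sum_n\|z_n\|^2/c_{n\alpha}$. Summing over $\alpha$,

$$
\sum_\alpha\omega_\alpha\operatorname{tr}\rho_\alpha\sigma_0^{-1}\le2\Lambda^2.
$$

To bound $\Lambda$, use $\omega_\alpha^{1/2}\le(e^{i/2}+e^{j/2})e^{-|i-j|/8}$. The kernel $e^{-|i-j|/8}$ defines a bounded operator on $\ell^2(\mathbb Z)$, and $\sum_ie^i\Pi_i^A\preceq e\rho_A$, with the same for $B$. Thus

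$$
\sum_\alpha\omega_\alpha^{1/2}\|\Pi_i^Aa_n\|\,\|\Pi_j^Bb_n\|\le C\big(\langle y_n,(\rho_A\otimes I)y_n\rangle^{1/2}+\langle y_n,(I\otimes\rho_B)y_n\rangle^{1/2}\big).
$$

Multiply by $\|z_n\|$, sum over $n$ and apply Cauchy–Schwarz to obtain $\Lambda\le C\sqrt W$.

Finally, (3) and $\mathcal P_\Xi(\rho_\alpha)=\rho_\alpha$ give $\operatorname{tr}\rho_\alpha\sigma^{-1}\le\delta^{-1}\operatorname{tr}\rho_\alpha\sigma_0^{-1}$. The second term of (7) thus contributes at most $2\Lambda^2/\delta$. ∎

Next we show that well-spaced cuts change $\Gamma$ only slightly, however many blocks they create.

**Lemma 4.3.** *Let $w(\rho)\le W$. There is an integer $\ell=O(\delta^{-1}\log(W/\delta))$, depending only on $W$ and $\delta$, such that the blocks of some $\Xi_q$ satisfy*

$$
\sum_\beta p_\beta\big(\Gamma(\widehat\rho_\beta)-\log p_\beta\big)\le\Gamma(\rho)+4\delta .
$$

*Proof.* Put

$$
C_1=\sup_u\sum_{\alpha\in\mathbb Z^2}e^{-r(\alpha,u)/8},\qquad b=16\log(128C_1V/\delta),\qquad \ell=\lceil4b/\delta\rceil.
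$$

Let $\sigma_*$ attain $\Gamma(\rho)$, and set $\sigma=(1-\delta)\sigma_*+\delta\sigma_0$. Then $-\operatorname{tr}\rho\log\sigma\le\Gamma(\rho)+2\delta$, and Lemma 4.2 applies to $\sigma$.

Take $\Xi=\xi+\ell\mathbb Z$ with $\xi$ uniform in $[0,\ell)$. Almost surely its blocks are those of some $\Xi_q$. With $\bar\sigma=\mathcal P_\Xi(\sigma)$, we estimate

$$
\Delta=\operatorname{tr}\rho(\log\sigma-\log\bar\sigma)=\int_0^\infty\operatorname{tr}\rho\big[(\bar\sigma+t)^{-1}-(\sigma+t)^{-1}\big]\,dt .
$$

Fix $t=e^\tau$. At most one cut lies at distance less than $b$ from $\tau$. Let $\Xi'$ consist of all the other cuts. Put $c=1/4$ if there is such a nearby cut, and $c=1$ otherwise. One cut makes at most four blocks, so (3) gives $\bar\sigma\succeq c\,\mathcal P_{\Xi'}(\sigma)$ and

$$
(\bar\sigma+t)^{-1}\preceq\mathcal P_{\Xi'}\big((c\sigma+t)^{-1}\big).
$$

Consequently $\Delta\le\Delta_1+\Delta_2$, where

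$$
\Delta_1=\int_0^\infty\operatorname{tr}\rho\big[(c\sigma+t)^{-1}-(\sigma+t)^{-1}\big]dt,\qquad
\Delta_2=\int_{\mathbb R}\sum_{\alpha,\alpha'}\big|\langle Z_\alpha,\phi_\tau(\log\sigma)Z_{\alpha'}\rangle\big|\,d\tau .
$$

Here $\phi_\tau(u)=(1+ce^{u-\tau})^{-1}$, and the sum runs over pairs in different blocks of $\Xi'$. For each $t$, the event $c=1/4$ has probability $2b/\ell$. Hence $\mathbb E\Delta_1=(2b/\ell)\log4\le\delta$.

In each term of $\Delta_2$ we have $\langle Z_\alpha,Z_{\alpha'}\rangle=0$. We may therefore subtract the constant $\mathbf 1_{i<\tau}$ from $\phi_\tau$, where $\alpha=(i,j)$. Write $r=r(\alpha,u)$ and $r'=r(\alpha',u)$.

If $i$ and $u$ lie on the same side of $\tau$, the difference has modulus at most $4e^{-|u-\tau|}$. Otherwise its modulus is at most $1$, and $|u-\tau|\le r$. In both cases it is at most $4e^{(r-|u-\tau|)/8}$.

A cut of $\Xi'$ lies between a coordinate of $\alpha$ and the same coordinate of $\alpha'$. It is within $\max(r,r')$ of $u$ and at least $b$ from $\tau$, so $r+r'+|u-\tau|\ge b$. Multiplying the previous bound by $e^{(r+r'+|u-\tau|-b)/16}\ge1$ gives

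$$
|\phi_\tau(u)-\mathbf 1_{i<\tau}|\le4e^{-b/16}\,e^{-|u-\tau|/16}\,e^{3(r+r')/16}.
$$

Expand in the projections $F_u$, integrate over $\tau$, and apply Cauchy–Schwarz and Lemma 4.2:

$$
\Delta_2\le128e^{-b/16}\sum_u\Big(\sum_\alpha e^{3r/16}\nu(\alpha,u)^{1/2}\Big)^2\le128e^{-b/16}C_1V=\delta .
$$

Thus $-\operatorname{tr}\rho\log\bar\sigma\le\Gamma(\rho)+4\delta$ for some $\xi$. The state $\bar\sigma$ is a direct sum of separable blocks, with traces $s_\beta$. Therefore

$$
-\operatorname{tr}\rho\log\bar\sigma\ge\sum_\beta p_\beta\big(\Gamma(\widehat\rho_\beta)-\log s_\beta\big).
$$

Gibbs' inequality allows us to replace $s_\beta$ by $p_\beta$. ∎

We can now prove the first main result.

**Theorem 4.4.** *Given $\rho$, $\varepsilon$ and a bound $W\ge w(\rho)$, Algorithm 4.1 yields an $\varepsilon$-solution with probability at least $2/3$, using*

$$
d^{\,(2W/\varepsilon)^{O(1/\varepsilon)}}
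$$

*operations. In particular, it computes $E_R(\rho)$ to additive error $\varepsilon$.*

*Proof.* Take $\delta=\varepsilon/13$, the integer $\ell$ of Lemma 4.3, and $k=\ell^4e^\ell V^2/\delta^2$. The cost follows from Proposition 3.2. That proposition and Lemma 4.3 also give

$$
\min_q\Gamma_q\le\Gamma(\rho)+10\delta .
$$

For the converse, fix $q$ and put

$$
X=\sum_\beta x_\beta\Pi_\beta,\qquad \sigma'=(1-\delta)\sigma^{(q)}+\delta\,\mathcal P_{\Xi_q}(\sigma_0).
$$

The state $\sigma'$ is separable and block diagonal, so it commutes with $X$. Using $\log(1+x)\le\sqrt x$, we get

$$
-\operatorname{tr}\rho\log\sigma'=-\operatorname{tr}\rho\log(\sigma'+X)+\operatorname{tr}\rho\log(I+X\sigma'^{-1})\le\Gamma_q+2\delta+\operatorname{tr}\rho\,(X\sigma'^{-1})^{1/2}.
$$

By (3), $\Pi_\beta\rho\Pi_\beta\preceq\ell^2\sum_{\alpha\in\beta}\rho_\alpha$. By (6), $x_\beta\le e^{\max(i,j)+\ell}/k$ for every $(i,j)\in\beta$. Lemma 4.2, applied to $\sigma'$, therefore bounds the last trace by $\ell^2(e^\ell/k)^{1/2}V=\delta$. Hence

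$$
\Gamma(\rho)\le-\operatorname{tr}\rho\log\sigma'\le\Gamma_q+3\delta,\qquad\|\sigma'-\sigma^{(q)}\|_1\le2\delta.
$$

Return $\Gamma_q-S(\rho)$ and $\sigma^{(q)}$ for the $q$ that minimizes $\Gamma_q$. ∎

**Remark 4.5.** Inverse polynomial accuracy remains NP-hard for states of width at most two. Given $\rho$, add a basis vector $|0\rangle$ on each side and set

$$
\rho'=(1-d^{-1})|00\rangle\langle00|+d^{-1}\rho.
$$

The choice $Y=|00\rangle\langle00|\oplus I$ shows that $w(\rho')\le2$, and pinching shows that $E_R(\rho')=E_R(\rho)/d$. The hardness result of [8] thus applies.

For separability, the width can be replaced by ordinary entropies, which are computable from the input.

**Theorem 4.6.** *Let $h\ge0$, and suppose that $S(\rho)-S(\rho_A)\le h$ and $S(\rho)-S(\rho_B)\le h$. In $d^{\exp(O((h+1)/\varepsilon^2))}$ operations, Algorithm 4.1 produces an explicit $\sigma\in\mathcal S$. If $\rho$ is separable, then $\|\rho-\sigma\|_1\le\varepsilon$ with probability at least $2/3$.*

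Checking this inequality distinguishes separable states from states at trace-norm distance more than $\varepsilon$ from $\mathcal S$. The latter are never accepted.

*Proof.* Take $\delta=(\varepsilon/23)^2$, $\ell=\lceil(2h+4)/\delta\rceil$ and $k=e^\ell/\delta^2$. Return the $\sigma^{(q)}$ closest to $\rho$. The cost follows from Proposition 3.2.

Suppose that $\rho$ is separable. In this proof, $\rho=\sum_ue^uF_u$ denotes the spectral decomposition of $\rho$ on its support. Following Nussbaum and Szkoła [23], consider the probability distribution

$$
\pi(\alpha,u)=e^u\operatorname{tr}(\Pi_\alpha F_u).
$$

It satisfies $\mathbb E_\pi(i-u)\le S(\rho)-S(\rho_A)+1\le h+1$. By (2), we have $\rho^{1/2}(\rho_A^{-1}\otimes I)\rho^{1/2}\preceq I$, and therefore

$$
\mathbb E_\pi e^{u-i}\le\operatorname{tr}\rho^2(\rho_A^{-1}\otimes I)\le1.
$$

Since $|x|\le x+e^{-x}$, we obtain $\mathbb E_\pi|i-u|\le h+2$. The same holds for $j$.

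For the cuts $\xi+\ell\mathbb Z$, let $\eta$ be the $\pi$-probability that a cut separates $u$ from $i$ or from $j$. Its average over $\xi$ is at most $(2h+4)/\ell$. Fix $\xi$ with $\eta\le\delta$, such that no cut is an integer or one of the numbers $u$. Its blocks are those of some $\Xi_q$.

Let $\beta(u)=J\times J$, where $J$ is the set of integers lying between the same consecutive cuts as $u$. Define

$$
Z'=\sum_ue^{u/2}\,\Pi_{\beta(u)}F_u,\qquad\rho'=Z'Z'^*=\sum_ue^u\,\Pi_{\beta(u)}F_u\Pi_{\beta(u)},\qquad\bar\rho=\mathcal P_{\Xi_q}(\rho).
$$

Then $\|Z-Z'\|_F^2=\eta$, and $\bar\rho-\rho'$ is positive semidefinite with trace $\eta$. Hence

$$
\|\rho-\bar\rho\|_1\le2\sqrt\delta+\delta .\tag{8}
$$

Each $\widehat\rho_\beta$ is separable, so Proposition 3.2 supplies the hypothesis of Lemma 3.4 for $\widehat\rho_\beta$ and $\sigma_\beta$. Let $\zeta_\beta$ be the corresponding value of $\zeta$.

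The block $\rho'_\beta$ of $\rho'$ has rank at most $n_\beta=\sum_{u:\beta(u)=\beta}\operatorname{rank}F_u$. Concavity of $\log\det$ and the bound $\log(1+x)\le\sqrt x$ give

$$
p_\beta\zeta_\beta\le x_\beta\operatorname{tr}\log(I+\rho'_\beta/x_\beta)+(p_\beta-\operatorname{tr}\rho'_\beta)\le(x_\beta n_\beta\operatorname{tr}\rho'_\beta)^{1/2}+(p_\beta-\operatorname{tr}\rho'_\beta).
$$

By (6), $x_{\beta(u)}\le e^{u+\ell}/k$, so $\sum_\beta x_\beta n_\beta\le e^\ell/k=\delta^2$. Cauchy–Schwarz now yields $\sum_\beta p_\beta\zeta_\beta\le2\delta$. Averaging Lemma 3.4 over the blocks gives

$$
\|\bar\rho-\sigma^{(q)}\|_1\le4\sqrt{8\delta}+8\delta.
$$

Together with (8), this gives $\|\rho-\sigma^{(q)}\|_1\le23\sqrt\delta=\varepsilon$. ∎

## 5. Examples

### 5.1 States of Low Rank or Sparse Support

**Proposition 5.1.** *The following bounds hold.*

1. *Every state satisfies $w(\rho)\le\operatorname{rank}\rho$.*
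2. *Suppose that, in some local orthonormal bases, $\rho$ is supported on the span of the vectors $|i,j\rangle$ given by the edges of a bipartite graph of maximum degree $\Delta$. Then $w(\rho)\le\Delta$.*
3. *If $\rho\preceq\lambda\sigma$ for some $\sigma\in\mathcal S$, then $w_\infty(\rho)\le\lambda\gamma\operatorname{rank}\rho$.*

*Proof.* For 1, choose an orthonormal basis of the support of $\rho$. For each basis vector, take the projection onto the span of the product vectors in its Schmidt decomposition. The sum $Y$ of these projections dominates the support projection of $\rho$, so $\operatorname{tr}\rho Y^{-1}\le1$. Its partial traces have norm at most $\operatorname{rank}\rho$.

For 2, take the projection onto the given span as $Y$. For 3, let $t\downarrow0$ in

$$
\operatorname{tr}\rho(\sigma+tI)^{-1}\le\operatorname{tr}\rho(\rho/\lambda+tI)^{-1}\le\lambda\operatorname{rank}\rho.\qquad∎
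$$

**Corollary 5.2.** *If $\gamma\operatorname{rank}\rho\le W$, the separability test of Theorem 4.6 can be carried out in $d^{O(W\log^2(2W/\varepsilon)/\varepsilon^{12})}$ operations.*

*Proof.* If $\rho$ is separable, then $w_\infty(\rho)\le W$ by Proposition 5.1. Apply Corollary 3.3 with accuracy $\varepsilon^2/8$, followed by Pinsker's inequality. ∎

For maximally mixed marginals on $\mathbb C^d\otimes\mathbb C^d$ and fixed $\varepsilon$, the exponent is $1+\operatorname{rank}(\rho)/d$ up to logarithmic factors. The test is polynomial for every rank $O(d)$.

### 5.2 Mixed States of Photon Pairs

In the down-conversion process considered in [1], the frequencies of the two photons add up to the pump frequency, within the pump linewidth. Number one frequency grid upwards and the other downwards, so that energy conservation reads $i\approx j$. For a state on $\mathbb C^d\otimes\mathbb C^d$, put

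$$
p_{ij}=\langle i,j|\rho|i,j\rangle,\qquad\theta_{ij}=1+(i-j)^2,\qquad v=\sum_{i,j}p_{ij}\theta_{ij}.
$$

The parameter $v$ depends only on the joint spectral intensity, so dephasing and timing jitter leave it unchanged. Since $\sum_{s\in\mathbb Z}(1+s^2)^{-1}<4$, the choice $Y=\operatorname{diag}(1/\theta_{ij})$ gives $w(\rho)\le4v$. Knowledge of the basis allows a much faster algorithm than Theorem 4.4.

**Theorem 5.3.** *Suppose we are given the list of the $m$ nonzero numbers $p_{ij}$ and access to the entries of $\rho$. A deterministic algorithm with $(m+d)\exp((2v/\varepsilon)^{O(1)})$ operations finds $\sigma\in\mathcal S$ and the number $\widetilde\Gamma=-\operatorname{tr}\rho\log\sigma$, such that*

$$
E_R(\rho)\le D(\rho\|\sigma)=\widetilde\Gamma-S(\rho)\le E_R(\rho)+\varepsilon .
$$

*Proof.* Divide $\{1,\dots,d\}$ into consecutive intervals $J$ of length $L$, allowing the first and last to be shorter. Let $P$ be the coordinate projection onto the union of the squares $J\times J$, and let $Q=I-P$. At most a fraction $|i-j|/L$ of the $L$ offsets separates $i$ from $j$. We can therefore choose the offset so that

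$$
\eta:=\operatorname{tr}\rho Q\le\sqrt v/L.
$$

Let $p_J$ be the weight of $\rho$ on $J\times J$, and $\widehat\rho_J$ its normalized compression there. Define

$$
\Gamma_{\rm loc}=\sum_Jp_J\big(\Gamma(\widehat\rho_J)-\log p_J\big)-\sum_{(i,j)\text{ outside the squares}}p_{ij}\log p_{ij}.
$$

This is the minimum of $-\operatorname{tr}\rho\log\sigma$ over states that are direct sums of separable matrices on the squares and a diagonal matrix outside them. In particular, $\Gamma_{\rm loc}\ge\Gamma(\rho)$. We claim that

$$
\Gamma_{\rm loc}\le\Gamma(\rho)+2\delta+\eta+Cv\sqrt{\eta/\delta}.\tag{9}
$$

Let $\sigma_*$ attain $\Gamma(\rho)$, and set

$$
\sigma_1=(1-\delta)\sigma_*+\frac\delta2\operatorname{diag}\Big(\frac{p_{ij}\theta_{ij}}v+\frac1{d^2}\Big).
$$

For unit vectors $a,b$, we have $P(a\otimes b)=\sum_Jt_Jy_J$, where $y_J$ is a unit product vector on $J\times J$ and $t_J=\|a|_J\|\,\|b|_J\|$. Since $\sum t_J\le1$, Cauchy–Schwarz gives

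$$
\Big(\sum_Jt_Jy_J\Big)\Big(\sum_Jt_Jy_J\Big)^*\preceq\sum_Jt_Jy_Jy_J^*.
$$

Thus $P\sigma_1P$ is dominated by a direct sum $\sigma_P$ of separable matrices on the squares, with $\operatorname{tr}\sigma_P\le1$.

The matrix $\sigma_P\oplus Q\operatorname{diag}(p_{ij})$ has trace at most $1+\eta$. After normalization, it competes in the minimum defining $\Gamma_{\rm loc}$. Put $Z=\rho^{1/2}$ and $K=\log\sigma_1-\operatorname{diag}(\log p_{ij})$. Where $p_{ij}=0$, the corresponding row of $Z$ vanishes, and we replace $\log p_{ij}$ by zero. By (3),

$$
\begin{aligned}
\Gamma_{\rm loc}&\le\eta-\operatorname{tr}\rho\log\sigma_1+\langle Z,KZ\rangle-\langle PZ,KPZ\rangle\\
&\le\eta+\Gamma(\rho)+2\delta+\sqrt\eta\,\big(\|KZ\|_F+\|KPZ\|_F\big).
\end{aligned}
$$

For (9), it remains to show that $\|KRZ\|_F\le Cv/\sqrt\delta$ for $R\in\{I,P\}$. Let $B_n$ be the set of pairs with $e^{n-1}<p_{ij}\theta_{ij}^2\le e^n$. Let $Z_n$ be $RZ$ with all rows outside $B_n$ set to zero, and let $\rho_n=Z_nZ_n^*$.

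Any matrix $A\succeq0$ and positive weights $\theta_i$ satisfy $A\preceq(\sum_i\theta_i^{-1})\operatorname{diag}(\theta_iA_{ii})$, by Cauchy–Schwarz. Applying this to each matrix $\langle j|\rho_n|j\rangle$ gives

$$
(\rho_n)_A\preceq4e^n\operatorname{diag}_i\Big(\sum_{j:(i,j)\in B_n}\theta_{ij}^{-1}\Big).
$$

From this bound and (2), and from the diagonal term in $\sigma_1$, we obtain respectively

$$
\sum_ne^{-n}\operatorname{tr}\rho_n\sigma_1\le16,\qquad\sum_ne^n\operatorname{tr}\rho_n\sigma_1^{-1}\le2ev^2/\delta .
$$

Write $\sigma_1=\sum_ue^uF_u$. Since $\sum_n(u-n)^2e^{-|u-n|}\le C$, Cauchy–Schwarz gives

$$
\Big\|\sum_n(\log\sigma_1-nI)Z_n\Big\|_F^2\le C\sum_{n,u}e^{|u-n|}\|F_uZ_n\|_F^2\le Cv^2/\delta .
$$

The remaining part of $KRZ$ is $\sum_n(nI-\operatorname{diag}(\log p_{ij}))Z_n$. Its squared Frobenius norm is at most $\sum p_{ij}(1+2\log\theta_{ij})^2\le Cv$. This proves (9).

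With $\delta=\varepsilon/8$ and $L=\lceil Cv^{5/2}\varepsilon^{-3}\rceil$, the error in (9) is at most $\varepsilon/2$. We solve each local problem to accuracy $\varepsilon/2$ by a grid search. A separable state on a square is a mixture of at most $L^4$ pure product states. Admixing a fraction $\delta$ of the maximally mixed state costs at most $2\delta$ and makes the objective Lipschitz with constant $L^2/\delta$. So $\exp((2v/\varepsilon)^{O(1)})$ grid points suffice. The direct sum of the local solutions, weighted by $p_J$, and of $Q\operatorname{diag}(p_{ij})$ is the required $\sigma$. ∎

**Remark 5.4.** For $v=1$ the state is maximally correlated, and $E_R(\rho)=-\sum_ip_{ii}\log p_{ii}-S(\rho)$ by [4]. Theorem 5.3 extends the form of this identity, up to $\varepsilon$, to every bounded $v$. Coherences between distant frequencies enter only through $S(\rho)$, which is the kind of quantity computed in [1].

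## 6. Conclusions

At fixed accuracy, the relative entropy of entanglement can be computed in randomized polynomial time for states of bounded width. Trace-norm separability can be tested in randomized polynomial time for states with bounded conditional entropies. For photon pairs with bounded mean square frequency mismatch, the only nonlocal part of the computation is one matrix entropy.

The exponents and constants are large, and we make no claim of practical efficiency. Strong white noise is not covered, since the maximally mixed state on $\mathbb C^d\otimes\mathbb C^d$ has width $d$ and conditional entropy $\log d$. It remains open whether the exponent in Theorem 4.4 can be made polynomial in $W/\varepsilon$, as it is in Corollary 3.3.
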